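\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}{\indent Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\begin{center}
{\large\bf A short proof of the observability estimate\\ for the clamped stochastic beam equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the boundary observability estimate of Zhen, He, Xu and Yang for a clamped beam with additive noise, restoring a square root missing from its printed statement. The proof works for every $T>0$, for finite energy data and square integrable adapted sources, and it needs only $y_{xx}$ at one end. The classical multiplier identity observes the unforced beam in large time. A linear recurrence between time translates bounds the observation over a long interval by the observation over a short one, and the It\^o isometry takes care of the noise.
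\end{abstract}

\section{Introduction}

Fix $T>0$ and an interval $I=[a,b]$ of length $L=b-a$. The subject of this note is the clamped stochastic beam equation
\begin{equation}\label{beam}
\begin{cases}
dy_t+y_{xxxx}\,dt=f\,dt+g\,dB(t) &\text{in } (0,T)\times I,\\
y=y_x=0 &\text{on } (0,T)\times\{a,b\},\\
y(x,0)=y_0(x),\quad y_t(x,0)=y_1(x) &\text{in } I,
\end{cases}
\end{equation}
driven by a real standard Brownian motion $B$. We want to bound the energy of $y$ in terms of the sources and of a measurement at $x=b$.

When $f=g=0$, the answer is classical. The multiplier method gives observability in large time \cite{Lions,Kbook}, and there are three standard ways to reach every $T>0$. Zuazua \cite{Zua} uses a compactness--uniqueness argument, which is also the route taken in the recent paper \cite{EIMO}. Komornik \cite{Kom}, building on Haraux \cite{Har}, starts from the high frequencies and restores the missing eigenspaces constructively. One may also locate the eigenvalues and apply an inequality of Ingham type \cite{KL}.

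For the stochastic equation, the estimate is the main theorem of Zhen, He, Xu and Yang \cite{ZHXY}. Their argument runs through an $H^4$ regularity theorem, a fourth order weighted identity and two Carleman estimates. Later work on refined stochastic beams and plates \cite{YZ,LW} also rests on Carleman estimates. On the other hand, some properties of a deterministic equation are known to pass to its stochastic perturbations. See \cite[Theorem 3.4]{LZ} for observability under multiplicative noise, and \cite[Proposition 2.7]{Lu} for the bound on the observation of a stochastic convolution, whose proof we follow in Section \ref{sec5}.

Our purpose is a short proof that assumes none of these results. Its key step shows that, for the unforced beam, the observation on $(0,T)$ controls the observation on a slightly longer interval. By repeating this step we reach a time large enough for the multiplier method. We use no weight function, unique continuation theorem or spectral gap, and all constants can be computed.

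We now fix the notation. The filtered space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},P)$ satisfies the usual conditions, and $B$ is an $\{\mathcal F_t\}$-Brownian motion. A subscript $\mathcal F$ on a space of processes indicates adaptedness. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of the real space $L^2(I)$, and give $H_0^2(I)$ the norm $\|v_{xx}\|$. The energy and the size of the observation are
\[
\En_y(t)=\|y_{xx}(t)\|^2+\|y_t(t)\|^2,\qquad
|y|_{(s,t)}=\Big(\int_s^t y_{xx}^2(b,r)\,dr\Big)^{1/2}.
\]
Constants denoted by $C$ depend only on $I$ and $T$. Our hypothesis on the data is
\begin{equation}\label{data}
(y_0,y_1)\in L^2(\Omega,\mathcal F_0,P;H_0^2(I)\times L^2(I)),\qquad
f,g\in L^2_{\mathcal F}(0,T;L^2(I)).
\end{equation}

\begin{theorem}[Observability Inequality]\label{main}
For every $T>0$ there is a constant $C=C(I,T)$ such that, under \eqref{data}, the solution of \eqref{beam} satisfies $y_{xx}(b,\cdot)\in L^2(\Omega\times(0,T))$ and
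\begin{equation}\label{obs}
\sup_{0\le t\le T}\E\,\En_y(t)\le
C\,\E\int_0^T\big(y_{xx}^2(b,t)+\|f(t)\|^2+\|g(t)\|^2\big)\,dt.
\end{equation}
\end{theorem}

\begin{remark}
The data in \cite{ZHXY} are more regular than \eqref{data} requires. For such data, choosing $t=T$, taking square roots and enlarging the right side of \eqref{obs} gives
\begin{align*}
\|(y(T),y_t(T))\|_{L^2(\Omega;H_0^2(I)\times L^2(I))}
\le C\Big\{&\Big(\E\int_0^T\big(y_{xx}^2(b,t)+y_{xxx}^2(b,t)\big)dt\Big)^{1/2}\\
&+\|f\|_{L^2_{\mathcal F}(0,T;H^2(I))}+\|g\|_{L^\infty_{\mathcal F}(0,T;H^4(I))}\Big\},
\end{align*}
where the integral is $+\infty$ if $y_{xxx}(b,\cdot)$ is not square integrable. This is \cite[Theorem 1.1]{ZHXY}, and the choice $t=0$ gives the remark that follows it there. The exponent $1/2$ is absent from the printed statement, but it is necessary: without it, replacing a nonzero smooth unforced solution $y$ by $\varepsilon y$ would make the left side of order $\varepsilon$ and the right side of order $\varepsilon^2$.
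\end{remark}

Solutions are understood as in \cite{ZHXY}. Their existence and uniqueness are standard \cite{DZ}.

\begin{definition}\label{sol}
A solution of \eqref{beam} is a process
\[
y\in L^2_{\mathcal F}(\Omega;C([0,T];H_0^2(I)))\cap L^2_{\mathcal F}(\Omega;C^1([0,T];L^2(I)))
\]
that takes the given initial values and satisfies, for each $v\in H_0^2(I)$,
\[
d(y_t,v)=\big[(f,v)-(y_{xx},v_{xx})\big]\,dt+(g,v)\,dB(t).
\]
\end{definition}

As usual at this regularity, the boundary value is taken in the sense of distributions in time. For $\varphi\in C_0^\infty(0,T)$, the average $y_\varphi=\int_0^T\varphi(t)y(t)\,dt$ lies in $H^4(I)$ by Lemma \ref{rep} below, and $y_{xx}(b,\cdot)$ is determined by
\begin{equation}\label{trace}
\int_0^T\varphi(t)\,y_{xx}(b,t)\,dt=(y_\varphi)_{xx}(b)\quad\text{a.s.}
\end{equation}
This is the pointwise boundary value whenever $y\in L^2(0,T;H^3(I))$ a.s.

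Most of the proof concerns a special class of solutions. The operator $\Lambda=\partial_x^4$ with domain $H^4(I)\cap H_0^2(I)$ is positive and self-adjoint, with compact resolvent. Let $\{v_k\}$ be an orthonormal basis of $L^2(I)$ with
\[
\Lambda v_k=\mu_k^4v_k,\qquad 0<\mu_1\le\mu_2\le\cdots\to\infty .
\]
The $v_k$ are smooth and also form an orthogonal basis of $H_0^2(I)$. By a \emph{free solution} we mean a finite real sum
\begin{equation}\label{free}
u(x,t)=\sum_k\big(\alpha_k\cos(\mu_k^2t)+\beta_k\sin(\mu_k^2t)\big)v_k(x),\qquad t\in\mathbb R.
\end{equation}
It satisfies $u_{tt}+u_{xxxx}=0$ and the clamped boundary conditions, and its energy $\En_u$ is constant. Choose an integer $N\ge1$ and a step $h$ with
\begin{equation}\label{Nh}
\mu_{N+1}\ge\frac{8L}{T},\qquad h=\frac{T}{4N}.
\end{equation}

\begin{theorem}[Continuation Estimate]\label{cont}
With $N$ and $h$ as in \eqref{Nh}, every free solution $u$ satisfies
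\[
|u|_{(0,S+h)}\le4^{N+1}\,|u|_{(0,S)}\qquad\text{for all }S\ge T.
\]
\end{theorem}

Iteration yields the classical deterministic inequality, with an explicit constant.

\begin{theorem}[Deterministic Estimate]\label{det}
Let $N$ and $h$ be as in \eqref{Nh}, and let $n$ be an integer with $nh\ge2L/\mu_1$. Then every free solution $u$ satisfies
\[
\En_u\le\frac LT\,16^{\,n(N+1)}\,|u|_{(0,T)}^2 .
\]
\end{theorem}

\begin{remark}
The idea of removing finitely many frequencies by combining time translates comes from Haraux \cite{Har} and Komornik \cite{Kom}, and our combination is the annihilating polynomial of Prony's method. The Haraux--Komornik argument goes on to invert the filter on the remaining frequencies and to observe each removed eigenspace separately. We avoid both steps by solving for the latest translate. We do not know of an earlier use of this shortcut.
\end{remark}

\begin{remark}
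The method needs the unforced equation to be invariant under time translation. It does not give the Carleman estimates that serve as intermediate results in \cite{ZHXY}.
\end{remark}

Section \ref{sec2} expands solutions in eigenfunctions, and Section \ref{sec3} contains the multiplier identity. Theorems \ref{cont} and \ref{det} are proved in Section \ref{sec4}, and Theorem \ref{main} in Section \ref{sec5}.

\section{Representation and regularity}\label{sec2}

Let $P_m$ be the projection onto $V_m=\operatorname{span}\{v_1,\dots,v_m\}$, which is orthogonal in both $L^2(I)$ and $H_0^2(I)$. If $y$ solves \eqref{beam}, then $P_my$ solves \eqref{beam} with the projected data. For $\psi\in V_m$, put
\[
K(t)\psi=\sum_{k\le m}\mu_k^{-2}\sin(\mu_k^2t)\,(\psi,v_k)\,v_k .
\]
This is the free solution with initial data $(0,\psi)$, so its energy is $\|\psi\|^2$.

\begin{lemma}\label{rep}
Assume \eqref{data} and let $y$ solve \eqref{beam}.

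{\rm(i)} If $y_0,y_1,f,g$ take values in $V_m$, then $y=u+w$, where $u$ is pathwise the free solution with initial data $(y_0,y_1)$, and
\begin{equation}\label{duh}
w(t)=\int_0^tK(t-s)f(s)\,ds+\int_0^tK(t-s)g(s)\,dB(s).
\end{equation}
The same formula with $K'$ in place of $K$ gives $w_t$.

{\rm(ii)} For $\varphi\in C_0^\infty(0,T)$, almost surely $y_\varphi\in D(\Lambda)$, and hence $P_my_\varphi\to y_\varphi$ in $H^4(I)$.
\end{lemma}

\begin{proof}
By Definition \ref{sol}, the coefficient $c_k=(y,v_k)$ satisfies
\[
dc_k'+\mu_k^4c_k\,dt=(f,v_k)\,dt+(g,v_k)\,dB(t).
\]
Variation of constants in this scalar equation gives (i). Multiplying the equation by $\varphi$ and integrating by parts twice gives
\[
\mu_k^4(y_\varphi,v_k)=\Big(\int_0^T(\varphi f-\varphi''y)\,dt+\int_0^T\varphi g\,dB(t),\ v_k\Big).
\]
The right side is a.s.\ square summable in $k$, which is (ii).
\end{proof}

\section{Identity for the free beam equation}\label{sec3}

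The next lemma is the classical computation with the multiplier $(x-a)u_x$; compare \cite{Lions,Kbook}.

\begin{lemma}\label{mult}
Let $\mu>0$, and let $u$ be a free solution in which only modes with $\mu_k\ge\mu$ occur. For all $s\in\mathbb R$ and $\tau>0$,
\begin{equation}\label{two}
\Big(\tau-\frac{2L}{\mu}\Big)\En_u\le L\,|u|_{(s,s+\tau)}^2\le\Big(3\tau+\frac{2L}{\mu}\Big)\En_u .
\end{equation}
\end{lemma}

\begin{proof}
With $q=x-a$, the product rule gives
\begin{align*}
2qu_x(u_{tt}+u_{xxxx})={}&(2qu_xu_t)_t+u_t^2+3u_{xx}^2\\
&+\big(2qu_xu_{xxx}-2u_xu_{xx}-qu_t^2-qu_{xx}^2\big)_x .
\end{align*}
The left side is zero, $u_x$ and $u_t$ vanish at both ends, and $q(a)=0$. Integration over $I$ therefore yields
\begin{equation}\label{id}
L\,u_{xx}^2(b,t)=\|u_t\|^2+3\|u_{xx}\|^2+M'(t),\qquad M=2(qu_x,u_t).
\end{equation}
The assumption on the modes gives $\|u\|\le\mu^{-2}\|u_{xx}\|$. Hence $\|u_x\|^2=-(u,u_{xx})\le\mu^{-2}\|u_{xx}\|^2$, and
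\[
|M|\le\frac{2L}{\mu}\|u_{xx}\|\,\|u_t\|\le\frac L\mu\,\En_u .
\]
Since $\En_u\le\|u_t\|^2+3\|u_{xx}\|^2\le3\En_u$, integrating \eqref{id} over $(s,s+\tau)$ proves \eqref{two}.
\end{proof}

\section{Proof of the estimates for free solutions (Theorems \ref{cont} and \ref{det})}\label{sec4}

\begin{proof}[Proof of Theorem \ref{cont}]
Consider the real polynomial
\[
p(\zeta)=\prod_{k=1}^N\big(\zeta^2-2\cos(\mu_k^2h)\,\zeta+1\big)=\sum_{j=0}^{2N}p_j\zeta^j .
\]
It has $p_{2N}=1$ and $\sum_j|p_j|\le4^N$. Since $2Nh=T/2$, we may write
\begin{equation}\label{rec}
z(t):=\sum_{j=0}^{2N}p_j\,u(t+jh)=u(t+T/2)+\sum_{j<2N}p_j\,u(t+jh).
\end{equation}
Passing from $u$ to $z$ multiplies $e^{\pm i\mu_k^2t}$ by $p(e^{\pm i\mu_k^2h})$, which is zero for $k\le N$. So $z$ is a free solution to which Lemma \ref{mult} applies with $\mu=8L/T$. With $\tau=T/2$, the upper and lower bounds give
\[
L\,|z|_{(T/2,T)}^2\le\frac{7T}{4}\,\En_z\le7L\,|z|_{(0,T/2)}^2 .
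\]
By \eqref{rec} and the triangle inequality, it follows that
\[
|z|_{(T/2,T)}\le3\,|z|_{(0,T/2)}\le3\cdot4^N|u|_{(0,T)} .
\]

Now solve \eqref{rec} for $u(t+T/2)$, and let $t$ range over $(T/2,T/2+h)$. All the times $t+jh$ with $j<2N$ lie in $(T/2,T)$, so
\[
|u|_{(T,T+h)}\le|z|_{(T/2,T)}+(4^N-1)|u|_{(0,T)}\le(4^{N+1}-1)\,|u|_{(0,T)} .
\]
Applied to the free solution $u(\cdot+S-T)$, this gives
\[
|u|_{(0,S+h)}\le|u|_{(0,S)}+(4^{N+1}-1)\,|u|_{(S-T,S)}\le4^{N+1}|u|_{(0,S)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
Use Lemma \ref{mult} with $\mu=\mu_1$ and $\tau=T+nh$, and then Theorem \ref{cont} $n$ times:
\[
T\,\En_u\le L\,|u|_{(0,T+nh)}^2\le L\,16^{\,n(N+1)}\,|u|_{(0,T)}^2 .\qedhere
\]
\end{proof}

\section{Proof of the observability inequality (Theorem \ref{main})}\label{sec5}

\begin{proof}
Put $R=\E\int_0^T(\|f\|^2+\|g\|^2)\,dt$. Suppose first that the data take values in some $V_m$, and write $y=u+w$ as in Lemma \ref{rep}(i). No constant below depends on $m$.

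Apply the Cauchy--Schwarz inequality to the first integral in \eqref{duh} and the It\^o isometry to the second. As $K(\cdot)\psi$ has energy $\|\psi\|^2$, we get, for $0\le t\le T$,
\[
\E\,\En_w(t)\le2\,\E\int_0^t\big(T\|f(s)\|^2+\|g(s)\|^2\big)\,ds\le CR .
\]
Treat $w_{xx}(b,t)$ in the same way, integrate in $t$ and exchange the integrals. The upper bound in \eqref{two}, with $\mu=\mu_1$, then gives
\[
\E\,|w|_{(0,T)}^2\le2\,\E\int_0^T\Big(T\,|K(\cdot)f(s)|_{(0,T-s)}^2+|K(\cdot)g(s)|_{(0,T-s)}^2\Big)ds\le CR .
\]
These two bounds and Theorem \ref{det}, applied pathwise to $u=y-w$, show that
\begin{equation}\label{low}
\E\,\En_y(t)\le2\,\E\,\En_u+CR\le C\big(\E\,|u|_{(0,T)}^2+R\big)\le C\big(\E\,|y|_{(0,T)}^2+R\big).
\end{equation}
In the opposite direction, the upper bound in \eqref{two} for $u$ gives
\begin{equation}\label{up}
\E\,|y|_{(0,T)}^2\le C\big(\E\,\En_y(0)+R\big).
\end{equation}

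For general data, let $y^m=P_my$. The projected data converge in the spaces of \eqref{data}. By \eqref{up} applied to $y^m-y^l$, the functions $y^m_{xx}(b,\cdot)$ converge in $L^2(\Omega\times(0,T))$. Their limit is $y_{xx}(b,\cdot)$ in the sense of \eqref{trace}, because Lemma \ref{rep}(ii) gives
\[
\int_0^T\varphi(t)\,y^m_{xx}(b,t)\,dt=(P_my_\varphi)_{xx}(b)\longrightarrow(y_\varphi)_{xx}(b)\quad\text{a.s.}
\]
Finally, $\En_{y^m}(t)$ increases to $\En_y(t)$, and projection does not increase $R$. Writing \eqref{low} for $y^m$ and letting $m\to\infty$, we obtain \eqref{obs}.
\end{proof}

\end{document}
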